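\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{Remark}

\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\T{{\mathbb T}}
\def\C{{\mathbb C}}
\def\B{{\mathcal B}}

\begin{document}

\title[Phase retrieval in subspaces of Paley--Wiener spaces]{Uniform phase retrieval in subspaces of Paley--Wiener spaces up to half the Nyquist density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{30D15, 42C30, 94A12, 94A20}
\keywords{phaseless sampling, Paley--Wiener space, density, uniqueness problem}

\begin{abstract}
Grohs, Liehr and Shafkulovska found complex subspaces of Paley--Wiener spaces $PW_S$ whose elements are determined, up to a global phase, by their modulus on a lattice. We determine how large a subspace can be if, as in their examples, local recovery is uniform under translations. Their spaces have density zero. We show that in every dimension the density is at most $|S|/2$. For every compact $S$ with boundary of measure zero, we construct complex subspaces that come arbitrarily close to this bound. If $S$ is a box, a lattice of twice the Nyquist density suffices. If $S$ is an interval, an explicit shift-invariant space attains the bound. Uniformity is automatic for shift-invariant spaces, and without it the bound fails.
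\end{abstract}

\maketitle

\section{Introduction}

Let $S\subseteq\R^k$ be a compact set of Lebesgue measure $|S|>0$. The Paley--Wiener space $PW_S$ consists of the functions
$$
F(x)=\int_S\hat F(\xi)e^{2\pi i\xi\cdot x}\,d\xi,\qquad \hat F\in L^2(S),
$$
with the $L^2$-norm. We write $F\sim G$ if $F=cG$ for some $c$ in the unit circle $\T$. A set $U\subseteq\R^k$ is a \emph{uniqueness set for phase retrieval} in $Y\subseteq PW_S$ if $F,G\in Y$ and $|F|=|G|$ on $U$ imply $F\sim G$. In terms of $\hat F$, this is Fourier phase retrieval for objects supported in $S$, and $Y$ represents prior knowledge.

Some prior is needed, since one can multiply by exponentials or flip complex zeros without changing the modulus \cite{Aku,Walther}. The best understood prior is real-valuedness, for which twice the Nyquist rate suffices on the line \cite{Thakur,ADGT}. Complex functions can be recovered if the moduli of additional filtered versions are measured \cite{PYB,LLW}.

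Grohs, Liehr and Shafkulovska obtained infinite-dimensional \emph{complex} subspaces in which the modulus alone suffices \cite[Prop.~2.3 and Rem.~4.6]{GLS}. Let $K,K'\subseteq\R^d$ be compact, let $0\ne g\in PW_{K'}$, and let $V_gf(x,\xi)=\int f(t)\overline{g(t-x)}e^{-2\pi i\xi\cdot t}dt$ be the short-time Fourier transform. Their spaces are
\begin{equation}\label{eq:gls}
V_gL^2(K)\subseteq PW_S,\qquad S=K'\times(-K),
\end{equation}
and a lattice is a uniqueness set whenever $S-S$ lies in a fundamental domain of its dual. They observe that such a subspace has to be proper. We ask how much of $PW_S$ it can fill.

Size will be measured by the number of complex dimensions per unit volume, as in the density theory of reproducing kernel spaces \cite{FGHKR}. We allow real-linear subspaces in order to include the real-valued prior.

\begin{definition}
Let $Y\subseteq PW_S$ be a closed real-linear subspace, let $(e_n)$ be an orthonormal basis of $Y$ for the inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$, and put $\kappa_Y=\frac12\sum_n|e_n|^2$. The upper and lower densities of $Y$ are
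$$
D^+(Y)=\limsup_{R\to\infty}\sup_Q\frac1{|Q|}\int_Q\kappa_Y,\qquad
D^-(Y)=\liminf_{R\to\infty}\inf_Q\frac1{|Q|}\int_Q\kappa_Y,
$$
where $Q$ runs through the translates of $[0,R]^k$. If they agree, we write $D(Y)$.
\end{definition}

For a complex subspace, $\kappa_Y$ is the diagonal of the reproducing kernel. In particular, $D(PW_S)=|S|$ is the Nyquist density.

Density does not notice constraints that copy the relative phases of $F$ to a very sparse set of remote points (see Proposition \ref{prop:wild}). We therefore require uniqueness to persist under limits of translates, in the spirit of Beurling's weak limits.

\begin{definition}\label{def:uniform}
Let $U$ be a lattice or $\R^k$. A limit pair of $Y$ along $U$ is a locally uniform limit $(F,G)$ of pairs $(F_n(\cdot+u_n),G_n(\cdot+u_n))$, where $u_n\in U$ and $F_n,G_n$ lie in the unit ball of $Y$. We call $U$ a uniform uniqueness set for $Y$ if every such pair with $|F|=|G|$ on $U$ satisfies $F\sim G$.
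\end{definition}

Equivalently, $F$ can be approximately recovered near any point from approximate values of $|F|$ near that point, with tolerances that do not depend on the point (Lemma \ref{lem:uniform}). The spaces \eqref{eq:gls} have this property, but their density is zero (Remark \ref{rem:gls}). This leads to the following question.

\begin{problem}\label{problem}
How large can the density of a closed complex subspace of $PW_S$ be, if it admits a uniform uniqueness set?
\end{problem}

The closest results we know of are finite-dimensional dimension counts. A generic frame of $4m-4$ vectors does phase retrieval in $\C^m$ \cite{CEHV}. Real signals of length $N$ in a generic subspace of dimension at most $N/4$ are determined up to sign by their power spectrum \cite{BDES}. Such results do not pass directly to the limit, because phase retrieval by frames in infinite dimensions is never Lipschitz stable \cite{CCD}.

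\section{Main results}

\subsection{The density bound}

Our first result limits the size of $Y$ even when the modulus is known everywhere. We call $Y$ \emph{shift-invariant} if it is invariant under the translations of some lattice in $\R^k$.

\begin{theorem}\label{thm:upper}
Let $Y\subseteq PW_S$ be a closed real- or complex-linear subspace. If $Y$ admits a uniform uniqueness set, then
$$
D^+(Y)\le\tfrac12|S|.
$$
In particular, every closed shift-invariant subspace with $D^+(Y)>|S|/2$ contains functions $F\not\sim G$ with $|F|=|G|$ on $\R^k$.
\end{theorem}

If $S=-S$, the real-valued functions have density $|S|/2$, so they are extremal among real-linear subspaces. The constant does not improve for $k\ge2$, although almost every finite array in two or more dimensions is determined by its Fourier modulus up to trivial ambiguities \cite{Hayes}.

\subsection{Sharpness on lattices}

Our second result shows that complex subspaces can be almost as large. The assumption $S\subseteq[-\frac12,\frac12]^k$ can always be arranged by a dilation.

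\begin{theorem}\label{thm:lower}
Let $S\subseteq[-\frac12,\frac12]^k$ be compact with $|S|>0$ and $|\partial S|=0$. For every $\varepsilon>0$ there is a closed complex subspace $Y\subseteq PW_S$ with
$$
D^-(Y)>\tfrac12|S|-\varepsilon
$$
for which $U=\frac12\Z\times\Z^{k-1}$ is a uniform uniqueness set.
\end{theorem}

For these $S$, the supremum in Problem \ref{problem} is therefore exactly $|S|/2$. A box can be normalized to the whole cube, and then $U$ has density $2|S|$ in every dimension. The lattices accompanying \eqref{eq:gls} have density at least $|S-S|\ge2^k|S|$.

\subsection{Shift-invariant spaces}

The proof of Theorem \ref{thm:lower} is probabilistic, and the resulting spaces need not be shift-invariant. For an interval, the translates of a single explicit function attain the bound.

\begin{proposition}\label{prop:line}
Define $\varphi\in PW_{[0,2]}$ by $\hat\varphi(\xi)=1$ on $[0,1]$ and $\hat\varphi(\xi)=e^{-2\pi(\xi-1)}$ on $(1,2]$. Let $Y$ be the closed complex span of its integer translates. Then $D(Y)=1$, and $\frac14\Z$ is a uniform uniqueness set for $Y$.
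\end{proposition}

In higher dimensions, no constant below $\frac12$ is valid for all shift-invariant spaces and all spectra either.

\begin{proposition}\label{prop:boxes}
For $k\ge2$ and $\varepsilon>0$ there are a union $S\subseteq\R^k$ of two boxes and a closed shift-invariant complex subspace $Y\subseteq PW_S$ with $D(Y)>(\frac12-\varepsilon)|S|$ for which some lattice is a uniform uniqueness set.
\end{proposition}

\subsection{The role of uniformity}

Uniformity cannot be omitted from the first assertion of Theorem \ref{thm:upper}.

\begin{proposition}\label{prop:wild}
Let $S\subseteq[-\frac12,\frac12]^k$ be compact with $|S|>0$. There is a closed complex subspace $Y\subseteq PW_S$ with $D(Y)=|S|$ in which $\Z^k$ is a uniqueness set for phase retrieval. No subspace of finite codimension admits a uniqueness set.
\end{proposition}

\section{Proof of Theorem \ref{thm:upper} and discussion of uniformity}

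We use two standard facts. First, the unit ball of $PW_S$ is uniformly bounded and equicontinuous. It is compact for locally uniform convergence, which coincides there with weak convergence. Second, if a complex subspace $Y$ has a Riesz basis consisting of the $\Lambda$-translates of $n$ functions, with $\Lambda$ a lattice, then
\begin{equation}\label{eq:sis}
D(Y)=n/\operatorname{vol}(\R^k/\Lambda).
\end{equation}
Indeed, the inverse square root of the frame operator yields an orthonormal basis of the same form. Hence $\kappa_Y$ is periodic, with integral $n$ over a fundamental domain.

\begin{lemma}\label{lem:uniform}
Let $Y\subseteq PW_S$ be a closed real-linear subspace, and let $U$ be a lattice or $\R^k$.
\begin{enumerate}
\item[(a)] $U$ is a uniform uniqueness set if and only if for all $r,\varepsilon>0$ there are $R,\delta>0$ such that, for all $x\in\R^k$ and all $F,G$ in the unit ball of $Y$,
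$$
\sup_{U\cap B(x,R)}\big||F|-|G|\big|\le\delta
\quad\Longrightarrow\quad
\min_{c\in\T}\sup_{B(x,r)}|F-cG|\le\varepsilon.
$$
\item[(b)] If $U$ is a uniform uniqueness set, then so is $\R^k$.
\item[(c)] If $U$ is a uniqueness set and $Y$ is invariant under a lattice $\Lambda\subseteq U$, then $U$ is a uniform uniqueness set.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that, for some $r,\varepsilon$, the implication with $R=n$ and $\delta=1/n$ fails for $x_n,F_n,G_n$. Choose $u_n\in U$ with $x_n-u_n$ bounded. A subsequence gives a limit pair with equal moduli on $U$ and $F\not\sim G$. Conversely, given a limit pair with equal moduli on $U$, apply the implication to $F_n,G_n$ at $x=u_n$. Let $n\to\infty$, and then $r\to\infty$ and $\varepsilon\to0$.

(b) Since $\R^k/U$ is compact, a limit pair along $\R^k$ is a translate of a limit pair along $U$.

(c) Since $U/\Lambda$ is compact and $Y$ is weakly closed, a limit pair along $U$ is a translate, by an element of $U$, of a pair in $Y$.
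\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Suppose that $D^+(Y)>|S|/2$. By Lemma \ref{lem:uniform}(b,c), both assertions follow if we find a limit pair along $\R^k$ with $|F|=|G|$ and $F\not\sim G$. Choose $a\ne0$ so small that $S'=S+\{-a,0,a\}$ satisfies $|S'|<2D^+(Y)$. Put $b(x)=2+e^{2\pi ia\cdot x}$ and
$$
A:Y\oplus Y\to PW_{S'},\qquad A(F,G)=\bar bF-bG.
$$
Choose cubes $Q_n$ with $|Q_n|\to\infty$ on which the averages of $\kappa_Y$ tend to $D^+(Y)$.

Following Landau \cite{Landau}, let $\lambda_j\in[0,1]$ be the eigenvalues of the form $\int_{Q_n}|H|^2$ on $PW_{S'}$. Then $\sum\lambda_j=|S'||Q_n|$ and
$$
\sum\lambda_j^2=\int|\widehat{1_{S'}}(y)|^2\,|Q_n\cap(Q_n+y)|\,dy=(|S'|-o(1))|Q_n|.
$$
The number of eigenvalues above $\delta$ is at most $\sum\lambda_j+\delta^{-1}\sum\lambda_j(1-\lambda_j)$. So if $\delta_n\to0$ slowly enough, the number $N_n$ of eigenvalues above $\delta_n$ is at most $(|S'|+o(1))|Q_n|$. Let $\mathcal H_n\subseteq Y\oplus Y$ consist of the pairs whose image under $A$ is orthogonal to the corresponding eigenfunctions. Its real codimension is at most $2N_n$, and its unit vectors satisfy
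\begin{equation}\label{eq:small}
\int_{Q_n}|\bar bF-bG|^2\le36\,\delta_n.
\end{equation}

We need unit vectors that do not vanish in the limit. The real quadratic form $q_x(F,G)=|F(x)|^2+|G(x)|^2$ has trace $4\kappa_Y(x)\le4|S|$ on $Y\oplus Y$. Let $\tau_n(x)$ be its trace on $\mathcal H_n$. Since $\int_{Q_n}q_x\,dx$ is dominated by the squared norm,
$$
\int_{Q_n}\tau_n\ge4\int_{Q_n}\kappa_Y-2N_n\ge c|Q_n|
$$
for some $c>0$ and all large $n$. As $\tau_n\le4|S|$, the set where $\tau_n\ge c/2$ fills a fixed proportion of $Q_n$. It therefore contains points $x_n\in Q_n$ with $\operatorname{dist}(x_n,\partial Q_n)\to\infty$. The form $q_{x_n}$ has rank at most four, so some unit vector $(F_n,G_n)\in\mathcal H_n$ satisfies $q_{x_n}(F_n,G_n)\ge c/8$.

A subsequence of $(F_n(\cdot+x_n),G_n(\cdot+x_n))$ converges to a limit pair $(F,G)\ne(0,0)$, and \eqref{eq:small} gives $G=(\bar b/b)F$. The function $\bar b/b$ is unimodular and is not constant on any open set. Hence $|F|=|G|$ and $F\not\sim G$.
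\end{proof}

\begin{remark}\label{rem:gls}
For the space $Y$ in \eqref{eq:gls} we have
$$
\kappa_Y(x,\xi)=\|g\|^{-2}\int_K|g(t-x)|^2dt.
$$
This is independent of $\xi$ and tends to zero as $|x|\to\infty$, so $D(Y)=0$. Moreover, $Y$ is invariant under translations in $\xi$. Thus every limit pair is zero or a translate of a pair in $Y$. The lattices in \cite[Prop.~2.3]{GLS} determine $|F|^2$ for every $F\in PW_S$, and so they are uniform uniqueness sets for $Y$.
\end{remark}

\section{Proof of Theorem \ref{thm:lower}}

In this section $S\subseteq[-\frac12,\frac12]^k$ and $U=\frac12\Z\times\Z^{k-1}$. Restriction to $\Z^k$ embeds $PW_S$ isometrically in $\ell^2(\Z^k)$. We consider the $\Z^k$-invariant set
$$
\B=\{(F,G)\in PW_S^2:\ \|F\|,\|G\|\le1,\ |F|=|G|\text{ on }U\}.
$$
For $(F,G)\in\B$ and $y\in\Z^{k-1}$, the functions $F(\cdot,y)$ and $G(\cdot,y)$ lie in $PW_{[-1/2,1/2]}$ and are bounded by $1$. Their squared moduli lie in $PW_{[-1,1]}$, so they agree on all of $\R$ by the sampling theorem.

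We show that $\B$ has at most $2|S|$ real parameters per unit volume, in the sense of covering numbers. Complex constraints of density $\theta$, imposed on both $F$ and $G$, give $4\theta$ real equations per unit volume. For $\theta>|S|/2$ we can then perturb the constraints so that they exclude all linearly independent pairs in $\B$. Counting parameters in this way is the idea behind metric mean dimension \cite{LW}. Combining covering numbers with random linear perturbations is familiar from embedding theory \cite{SYC}.

\subsection{Covering the pairs with equal modulus}

Fix $|S|<\sigma\le2$ and $M\in\N$. For a large integer $R$ put
$$
t=R^{-M},\qquad\ell=\lfloor R^{1/4}\rfloor,\qquad s=e^{-\sqrt R}.
$$
Let $\Omega\subseteq\C$ be the closed $16\ell$-neighbourhood of $[-R/2,R/2]$. The meaning of ``large $R$'' may depend on $S$, $\sigma$ and $M$.

\begin{lemma}\label{lem:linear}
For large $R$ there is a complex affine space $E$ of polynomials on $\C^k$ of degree $R^2+1$, with $\dim_\C E\le\sigma R^k$, such that:
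\begin{enumerate}
\item[(a)] for every $F$ in the unit ball of $PW_S$, some $p\in E$ satisfies $|F-p|\le s$ on $\Omega^k$;
\item[(b)] $p(\cdot,y)\not\equiv0$ for all $p\in E$ and $y\in\C^{k-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\gamma>1$ with $\gamma^k|S|<\sigma$, and put $L=\gamma R$ and $n=\lceil R^{2/3}\rceil$. Constants in this proof may depend on $\gamma$ and $k$. Fix $\vartheta\in(\pi/\gamma,\pi)$. For large $R$, the map $w=e^{2\pi iz/L}$ sends $\Omega$ into
$$
W=\{w:\tfrac12\le|w|\le2,\ |\arg w|\le\vartheta\},
$$
and $e^{2\pi i\alpha z/L}$ is the principal power $w^\alpha$. The functions $w^\alpha$, $0\le\alpha\le1$, are holomorphic and uniformly bounded on a fixed neighbourhood of the closed Jordan region $W$. By the Bernstein--Walsh theorem \cite[Ch.~IV]{Walsh}, they are approximated at a uniform geometric rate: there are polynomials $P_\alpha$ of degree at most $n$ with $|w^\alpha-P_\alpha(w)|\le Ce^{-cn}$ on $W$. Since $W$ contains a disc, the absolute values of the coefficients of $P_\alpha$ sum to at most $C^n$.

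For $\xi\in S$ write $L\xi=\nu+\alpha$ with $\nu\in\Z^k$ and $\alpha\in[0,1)^k$. On $\Omega^k$ we get
$$
\Big|e^{2\pi i\xi\cdot z}-\prod_jw_j^{\nu_j}P_{\alpha_j}(w_j)\Big|\le Ce^{C\ell-cn}\le s/4.
$$
The product is a combination of the functions $e^{2\pi i\mu\cdot z/L}$ with $\mu\in\Z^k$ and $\operatorname{dist}_\infty(\mu,LS)\le n$. As $S$ is compact, there are at most $L^k(|S|+o(1))\le\sigma R^k$ such $\mu$. Let $E_0$ be the span of the Taylor polynomials of degree $R^2$ of these functions. Each Taylor remainder is at most $e^{-R^2}$ on $\Omega^k$, because the exponents are $O(R)$.

Thus each $e^{2\pi i\xi\cdot z}$, $\xi\in S$, has distance at most $s/2$ from $E_0$ in $C(\Omega^k)$. This distance is a continuous seminorm and $\|\hat F\|_1\le1$, so the same holds for $F$. Take $E=E_0+\lambda z_1^{R^2+1}$ with $\lambda>0$ sufficiently small.
\end{proof}

From now on, $C$ denotes constants that depend at most on $k$. We need the following standard factorization.

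\begin{lemma}\label{lem:factor}
Let $H$ be entire with $H(0)\ne0$ and $|H|\le e^B|H(0)|$ on $|z|\le4r$. Let $a_1,\dots,a_m$ be its zeros in $|z|<2r$, with multiplicity. Then $m\le2B$, and in that disc
$$
H(z)=H(0)e^{h(z)}\prod_j(1-z/a_j),
$$
where $h$ is holomorphic and $|h|\le2B$ on $|z|\le r$.
\end{lemma}

\begin{proof}
Jensen's formula gives $m\log2\le B$. On $|z|=4r$ we have $|1-z/a_j|\ge1$, so $\operatorname{Re}h\le B$ by the maximum principle. Normalize $h(0)=0$ and apply the Borel--Carath\'eodory inequality.
\end{proof}

The next lemma expresses $G$ locally through the zeros of a polynomial approximating $F$, with few additional choices.

\begin{lemma}\label{lem:flip}
For large $R$ there is a set $\Psi$ of real polynomials, with $\log\#\Psi=O_M(\log^2R)$, that has the following property. Let $F,G\in PW_{[-1/2,1/2]}$ satisfy $|F|=|G|\le1$ on $\R$ and $|F(0)|\ge t$. Let $p$ be a polynomial with $|F-p|\le s$ on $|z|\le16\ell$. Then there are $\psi\in\Psi$ and non-real zeros $\zeta_1,\dots,\zeta_m$ of $p$, with $0\le m\le C\ell$ and arbitrary repetitions allowed, such that
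\begin{equation}\label{eq:flip}
\Big|G(x)-p(x)e^{i\psi(x)}\prod_{j=1}^m\frac{x-\bar\zeta_j}{x-\zeta_j}\Big|\le Ct,\qquad x\in[-\ell,\ell].
\end{equation}
\end{lemma}

\begin{proof}
We have $|F(z)|,|G(z)|\le e^{\pi|\operatorname{Im}z|}$ and $\log(1/t)\le\ell$. So Lemma \ref{lem:factor} applies to $F$ and $G$ with $r=2\ell$ and $B=C\ell$. Write $F^*(z)=\overline{F(\bar z)}$. Since $FF^*=GG^*$, the zeros of $G$ in $|z|<4\ell$ arise from those of $F$ by conjugating some non-real zeros $a_1,\dots,a_m$, where $m\le C\ell$. Dividing the two factorizations gives
$$
G(z)=F(z)e^{i\phi(z)}\prod_{j=1}^m\frac{z-\bar a_j}{z-a_j},
$$
where $\phi$ is holomorphic, $|\phi|\le C\ell$ on $|z|\le2\ell$, and $\phi$ is real on the real axis.

Hence $\phi(x)=\sum_\nu c_\nu(x/\ell)^\nu$ with real $c_\nu$ and $|c_\nu|\le C\ell2^{-\nu}$. Truncate this series at a degree $n=O_M(\log R)$ for which the tail is at most $t$, and round the coefficients to multiples of $t/(n+1)$. This gives $\psi$ with $|\phi-\psi|\le2t$ on $[-\ell,\ell]$, taken from a fixed set $\Psi$ of the stated size.

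Next apply Lemma \ref{lem:factor} to $p$ with $r=4\ell$ and $B=C\ell$, using $|p(0)|\ge t/2$. For each $j$,
$$
s\ge|p(a_j)|\ge\frac t2e^{-C\ell}\prod_\zeta\frac{|a_j-\zeta|}{8\ell},
$$
where $\zeta$ runs through the at most $C\ell$ zeros of $p$ in $|z|<8\ell$. For large $R$ the product is at most $s^{1/2}$. It is therefore non-empty, and some zero $\zeta_j$ satisfies
$$
|a_j-\zeta_j|\le8\ell\,s^{1/(2C\ell)}\le t^3.
$$
Real $\zeta_j$ contribute the factor $1$ and are discarded.

Let $x\in[-\ell,\ell]$. If $|x-a_j|\ge t$ for all $j$, then replacing $a_j$ by $\zeta_j$ changes each unimodular factor by at most $2t^2$. Since $mt\le1$, this gives \eqref{eq:flip}. Otherwise $x$ is within $t$ of a zero of $F$, and $|F(x)|\le Ct$ because $|F'|\le C$ on $|\operatorname{Im}z|\le1$. Then both terms in \eqref{eq:flip} have modulus at most $Ct$.
\end{proof}

We count the resulting approximations with the following bound, which is the case of the zeroth Betti number in \cite{BPR}.

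\begin{theorem}[Basu--Pollack--Roy]\label{thm:bpr}
Let $V\subseteq\R^N$ be a real algebraic set of dimension $d$, defined by polynomials of degree at most $\Delta$. The number of sign vectors in $\{-1,0,1\}^n$ that $n$ polynomials of degree at most $\Delta$ take on $V$ is at most
$$
\sum_{j=0}^d\binom nj4^j\Delta(2\Delta-1)^{N-1}\le(4n+1)^d(2\Delta)^N.
$$
\end{theorem}

\begin{proposition}\label{prop:cover}
There is a constant $C_0$, depending only on $k$, such that the following holds for $|S|<\sigma\le2$, $M\in\N$ and large $R$. For every cube $Q\subseteq\Z^k$ with $R^k$ points, $\B$ can be partitioned into at most
$$
R^{(2\sigma M+C_0)R^k}
$$
classes, such that pairs $(F,G)$ and $(F_1,G_1)$ in the same class satisfy $|F-F_1|,|G-G_1|\le C_0R^{-M}$ on $Q$.
\end{proposition}

\begin{proof}
We may assume $Q\subseteq[-R/2,R/2]^k$. Split $Q$ into at most $2R^k/\ell$ segments $J$. Each consists of at most $\ell$ consecutive points of a row $\Z\times\{y_J\}$.

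Given $(F,G)\in\B$, choose $p\in E$ as in Lemma \ref{lem:linear}. Call $J$ small if $|F|<t$ on $J$. In every other segment choose a point $(x_J,y_J)$ with $|F|\ge t$. Apply Lemma \ref{lem:flip} on that row, with $x_J$ as origin. In the original coordinates we obtain $\psi_J\in\Psi$ and non-real zeros $\zeta_{J,1},\dots,\zeta_{J,m_J}$ of $p(\cdot,y_J)$ such that, for $x\in J$, the value $G(x)$ is within $Ct$ of
$$
g_x=p(x)e^{i\psi_J(x_1-x_J)}\prod_{j=1}^{m_J}\frac{(x_1-\bar\zeta_{J,j})^2}{|x_1-\zeta_{J,j}|^2}.
$$
The \emph{type} of the pair records the small segments and the triples $(x_J,m_J,\psi_J)$. The logarithm of the number of types is $O_M(R^k\ell^{-1}\log^2R)$, which is at most $R^k$ for large $R$.

Fix a type and consider
$$
V=\{(p,(\zeta_{J,j})):\ p\in E,\ \zeta_{J,j}\in\C,\ p(\zeta_{J,j},y_J)=0\text{ for all }J,j\}.
$$
This is a real algebraic set in $N\le CR^k$ variables, defined by equations of degree at most $\Delta=R^2+2$. By Lemma \ref{lem:linear}(b), its projection to $E$ has finite fibres. Hence $\dim_\R V\le2\sigma R^k$.

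Each pair of the given type yields a point of $V$ at which $|p(x)|,|g_x|\le2$ and all denominators are positive. Compare the real and imaginary parts of $p(x)$ for $x\in Q$, and of $g_x$ where it is defined, with all multiples of $t$ in $[-2,2]$. After clearing denominators, these comparisons are the signs of at most $20R^k/t$ real polynomials of degree at most $\Delta$. Two pairs with the same type and the same signs differ by at most $Ct$ on $Q$. (On small segments, use $|G|=|F|<t$.) By Theorem \ref{thm:bpr}, the number of such classes is at most
$$
e^{R^k}(81R^{k+M})^{2\sigma R^k}(2R^2+4)^{CR^k}\le R^{(2\sigma M+C_0)R^k}.
$$
This proves the proposition.
\end{proof}

\subsection{Choosing the constraints}

For $Z\subseteq\Z^k$, call a bounded operator $T:\ell^2(\Z^k)\to\ell^2(Z)$ \emph{banded} if, for some $\rho$, its matrix entries $T_{zy}$ vanish for $|z-y|_\infty>\rho$. We say that $(F,G)$ is \emph{$j$-independent at} $y\in\Z^k$ if there is $y'\in\Z^k$ with
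\begin{equation}\label{eq:minor}
|y-y'|_\infty\le j,\qquad|F(y)G(y')-F(y')G(y)|\ge1/j.
\end{equation}

\begin{lemma}\label{lem:perturb}
Let $Z\subseteq\Z^k$ be $q\Z^k$-periodic with density $\theta>|S|/2$. Let $T$ be banded, $j\in\N$ and $\eta>0$. There are a banded $T'$ with $\|T'-T\|\le\eta$ and numbers $R,\tau>0$ with the following property. If $(F,G)\in\B$ is $j$-independent at $y$, then
$$
\max\{|T'F(z)|,|T'G(z)|\}\ge\tau
$$
for some $z\in Z$ with $|z-y|_\infty\le R$.
\end{lemma}

\begin{proof}
Choose $\sigma\in(|S|,2\theta)$, and then $M$ with
\begin{equation}\label{eq:M}
(4M-8k-9)\theta>2\sigma M+C_0.
\end{equation}
Let the integer $\rho\ge j$ be a band width for $T$. Take $R$ large with $R-2\rho$ divisible by $q$, and put $\tau=R^{k+1-M}$. Tile $\Z^k$ by cubes $Q$ of side $R-2\rho$, and let $Q^+$ be the concentric cubes of side $R$. Each $Q$ contains $m=\theta(R-2\rho)^k$ points of $Z$.

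Fix $Q$. Let $\Gamma_Q:\ell^2(Q^+)\to\ell^2(Z\cap Q)$ have independent entries, uniformly distributed in the complex disc of radius $R^{-k-1}$. Then $\|\Gamma_Q\|\le1/R$. Call a pair in $\B$ bad if it is $j$-independent at some $y\in Q$.

Fix a bad pair, points $y,y'$ as in \eqref{eq:minor}, and $z\in Z\cap Q$. Condition on all entries in row $z$ except those in columns $y$ and $y'$. The vector
$$
\big((T+\Gamma_Q)F(z),(T+\Gamma_Q)G(z)\big)\in\C^2
$$
is an affine function of these two entries, with real Jacobian at least $j^{-2}$. So the probability that both coordinates have modulus at most $2\tau$ is at most
$$
j^2(2\tau R^{k+1})^4\le R^{-(4M-8k-9)}.
$$
The rows are independent, so this happens for all $z\in Z\cap Q$ with probability at most $R^{-(4M-8k-9)m}$.

Apply Proposition \ref{prop:cover} to $Q^+$, and select one bad pair from each class that contains one. By \eqref{eq:M} and the union bound, for large $R$ we can fix $\Gamma_Q$ so that each selected pair has a coordinate of modulus greater than $2\tau$ at some $z\in Z\cap Q$. These coordinates depend only on values on $Q^+$. Within a class they therefore vary by at most
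$$
(\|T\|+1)R^{k/2}C_0R^{-M}\le\tau.
$$
Thus every bad pair has a coordinate of modulus at least $\tau$.

Put $T'=T+\sum_Q\Gamma_Q$. The ranges of the $\Gamma_Q$ are orthogonal, and each point lies in at most $3^k$ of the cubes $Q^+$. So $T'$ is banded and $\|T'-T\|\le3^{k/2}/R\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Step 1: initial constraints.}
Since $|\partial S|=0$, the cubes $q^{-1}(\nu+[0,1]^k)$, $\nu\in\Z^k$, contained in $S$ exhaust its measure as $q\to\infty$. We may therefore assume that $S$ is a union of $n$ such cubes and that $q^{-k}<\varepsilon/2$.

Their indices $\nu$ are distinct modulo $q$. So the matrix $(e^{2\pi iz\cdot\nu/q})$, with rows indexed by $z\in\{0,\dots,q-1\}^k$, has rank $n$. Choose $r=\lfloor n/2\rfloor+1$ independent rows $z_1,\dots,z_r$, and let $Z=\bigcup_l(z_l+q\Z^k)$. Its density $\theta=rq^{-k}$ satisfies
$$
|S|/2<\theta<|S|/2+\varepsilon/2.
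$$
A finite sum $P(\xi)=\sum_{z\in Z}c_ze^{2\pi iz\cdot\xi}$ splits by residue classes as $\sum_lP_l$, and $P(\xi+\nu/q)=\sum_le^{2\pi iz_l\cdot\nu/q}P_l(\xi)$. Independence of the rows gives $\int_S|P|^2\ge c\sum|c_z|^2$ for some $c>0$.

Hence the reproducing kernels of $PW_S$ at $Z$ form a Riesz sequence. The restriction operator $T_0:\ell^2(\Z^k)\to\ell^2(Z)$, which is banded, therefore maps $PW_S$ onto $\ell^2(Z)$. Let $Y_0=PW_S\cap\ker T_0$. Applying \eqref{eq:sis} to $PW_S\ominus Y_0$ gives $D(Y_0)=|S|-\theta$.

Surjectivity of an operator $A:PW_S\to\ell^2(Z)$ is an open condition, and the projection $I-A^*(AA^*)^{-1}A$ onto its kernel depends norm-continuously on $A$. Moreover, $|\kappa_Y-\kappa_{Y_0}|$ is at most $|S|$ times the distance between the projections onto $Y$ and $Y_0$. So there is $\eta>0$ such that
\begin{equation}\label{eq:dens}
\|T-T_0\|\le\eta\quad\Longrightarrow\quad D^-(PW_S\cap\ker T)>|S|/2-\varepsilon.
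\end{equation}

\textbf{Step 2: iteration.}
For $j=1,2,\dots$ apply Lemma \ref{lem:perturb} to $T_{j-1}$ and $j$. This gives $T_j,R_j,\tau_j$, and we may require
$$
\|T_j-T_{j-1}\|\le2^{-j}\min\{\eta,\tau_1,\dots,\tau_{j-1}\}.
$$
The norm limit $T$ satisfies $\|T-T_0\|\le\eta$ and $\|T-T_j\|\le\tau_j/2$ for $j\ge1$. By \eqref{eq:dens}, $Y=PW_S\cap\ker T$ has the required density. Every $H$ in its unit ball satisfies
\begin{equation}\label{eq:syndrome}
\sup_Z|T_jH|\le\tau_j/2,\qquad j\ge1.
\end{equation}

\textbf{Step 3: uniform uniqueness.}
Let $(F,G)$ be a limit pair along $U$, arising from $F_n,G_n,u_n$, with $|F|=|G|$ on $U$. After passing to a subsequence and possibly translating the limit by $(\frac12,0,\dots,0)$, we may assume $u_n\in\Z^k$. We have $(F,G)\in\B$ and $\|F\|=\|G\|$.

Suppose that $F\not\sim G$. Then $F$ and $G$ are linearly independent in $\ell^2(\Z^k)$, so the pair is $j$-independent at $y$ for some $j$ and $y$. The pair $(F(\cdot-u_n),G(\cdot-u_n))\in\B$ is $j$-independent at $y+u_n$. Thus $T_j$, applied to one of its members, has modulus at least $\tau_j$ at a point within distance $R_j$ of $y+u_n$. This pair differs from $(F_n,G_n)$ by $o(1)$ on balls of any fixed radius around $u_n$. Since $T_j$ is bounded and banded, this contradicts \eqref{eq:syndrome} for large $n$.
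\end{proof}

\section{Proof and discussion of Propositions \ref{prop:line} -- \ref{prop:wild}}

\subsection{Shift-invariant spaces}

Both examples add to $G$ a filtered copy $BG$ on a carrier frequency, in the manner of off-axis holography \cite{LU}. They use the following observation.

\begin{lemma}\label{lem:swap}
Let $E\subseteq\R^k$ be compact, and let $B$ be a linear map from $PW_E$ to bandlimited functions with $\|BG\|<\|G\|$ for $G\ne0$. If $G,H\in PW_E$ satisfy
\begin{equation}\label{eq:two}
\bar G\,BG=\bar H\,BH,\qquad|G|^2+|BG|^2=|H|^2+|BH|^2
\end{equation}
on $\R^k$, then $|G|=|H|$ and $H\,BG=G\,BH$.
\end{lemma}

\begin{proof}
The numbers $|G|^2,|BG|^2$ have the same sum and product as $|H|^2,|BH|^2$. Hence $(|G|^2-|H|^2)(|G|^2-|BH|^2)=0$. By real analyticity, one factor vanishes identically. If it is the second, then also $|H|=|BG|$, and
$$
\|G\|=\|BH\|\le\|H\|=\|BG\|
$$
forces $G=H=0$. So $|G|=|H|$ in either case. Multiply the first identity in \eqref{eq:two} by $GH$ and cancel $|G|^2$.
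\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:line}]
The translates of $\varphi$ form a Riesz sequence, so $D(Y)=1$ by \eqref{eq:sis}. Taking Fourier transforms shows that
$$
Y=\{G+e^{2\pi ix}BG:\ G\in PW_{[0,1]}\},\qquad BG(x)=G(x+i).
$$
Here $B$ is the Fourier multiplier $e^{-2\pi\xi}$, so $\|BG\|<\|G\|$ for $G\neq0$.

Suppose that the elements given by $G$ and $H$ have equal moduli on $\frac14\Z$. Their squared moduli lie in $PW_{[-2,2]}$ and hence agree on $\R$. Let $W$ and $\Sigma$ be the differences of the two sides in the first and second identity of \eqref{eq:two}. Then $W,\Sigma\in PW_{[-1,1]}$ and
$$
\Sigma+e^{2\pi ix}W+e^{-2\pi ix}\overline W=0.
$$
Only the middle term has frequencies in $(1,2)$. Therefore $\hat W=0$ on $(0,1)$.

The imaginary shift determines the other half of $\hat W$. Since $W(z)=G(z+i)G^*(z)-H(z+i)H^*(z)$, the function
$$
W(x-i/2)=|G(x+i/2)|^2-|H(x+i/2)|^2
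$$
is real-valued. Its Fourier transform $e^{\pi\xi}\hat W(\xi)$ vanishes on $(0,1)$, and hence also on $(-1,0)$. So $W=0$, and then $\Sigma=0$.

By Lemma \ref{lem:swap}, $|G|=|H|$ on $\R$ and $H(z)G(z+i)=G(z)H(z+i)$. We finish with a periodic-quotient argument of the kind used in \cite{McDonald,LLW}. We may assume $G\ne0$. Choose $x_0\in\R$ with $G(x_0)\ne0$, and put $c=H(x_0)/G(x_0)\in\T$. The meromorphic function $H/G$ has period $i$, so $H-cG$ vanishes at $x_0+in$ for all $n\in\N$. These points violate the Blaschke condition, while $H-cG$ lies in the Hardy space $H^2$ of the upper half-plane. Thus $H=cG$. Uniformity follows from Lemma \ref{lem:uniform}(c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:boxes}]
Let $N\in\N$, $h=k/N$, $v=2+3h$ and $E=[0,1]^k$. Define
$$
B=\lambda\Big(\partial_1+i\sum_{j=2}^k\cos(2\pi jx_1/N)\,\partial_j\Big),
$$
with $\lambda>0$ so small that $\|B\|<1$ on $PW_E$. The spectrum of $BG$ lies in $E'=[-h,1+h]\times[0,1]^{k-1}$. Put
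$$
Y=\{G+e^{2\pi ivx_1}BG:\ G\in PW_E\},\qquad S=E\cup\big(E'+(v,0,\dots,0)\big).
$$
The map from $PW_E$ onto $Y\subseteq PW_S$ is an isomorphism that commutes with translations by $N\Z\times\Z^{k-1}$. So $D(Y)=1$ by \eqref{eq:sis}, while $|S|=2+2h$ tends to $2$ as $N\to\infty$.

For a large integer $m$, the samples on $m^{-1}\Z^k$ determine the squared modulus of an element of $Y$. In the first frequency coordinate, the spectrum of $|G|^2+|BG|^2$ lies in $[-1-2h,1+2h]$, and that of $e^{2\pi ivx_1}\bar G\,BG$ lies in $[1+2h,\infty)$. Equal phaseless samples for $G$ and $H$ therefore imply \eqref{eq:two}.

Assume $G\ne0$. By Lemma \ref{lem:swap}, on a small cube where $G$ does not vanish we have $H/G=e^{i\phi}$, with $\phi$ real and smooth and $B\phi=0$. The real part of this equation says that $\phi$ is independent of $x_1$. The imaginary part and the linear independence of the cosines then give $\partial_j\phi=0$ for $j\ge2$. Hence $H\sim G$ by analyticity, and Lemma \ref{lem:uniform}(c) gives uniformity.
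\end{proof}

\begin{remark}
For a cube $S$ in dimension $k\ge2$, we do not know whether a complex subspace attains the supremum $|S|/2$ in Problem \ref{problem}, or whether shift-invariant complex subspaces approach it.
\end{remark}

\subsection{Uniqueness without uniformity}

\begin{proof}[Proof of Proposition \ref{prop:wild}]
Let $\Phi_z$ be the reproducing kernel of $PW_S$ at $z$. Enumerate $\Z^k\times\Z^k\times\{1,i\}$ as $(x_n,y_n,c_n)_{n\ge1}$. By the Riemann--Lebesgue lemma we can choose $z_n\in\Z^k$ with
$$
|z_n-z_m|\ge2^n,\qquad|\langle\Phi_{z_n},\Phi_{z_m}\rangle|\le4^{-n-m}|S|\qquad(m<n).
$$
Put $\psi_n=\Phi_{z_n}-8^{-n}(\Phi_{x_n}+\bar c_n\Phi_{y_n})$. After division of all vectors by $|S|^{1/2}$, the Gram matrix of $(\Phi_{z_n})$ is within $1/15$ of the identity, and the subtracted terms have Hilbert--Schmidt norm below $1/3$. So $(\psi_n)$ is a Riesz sequence.

Let $Y$ be its orthogonal complement in $PW_S$. Every $F\in Y$ satisfies
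$$
F(z_n)=8^{-n}\big(F(x_n)+c_nF(y_n)\big).
$$
By polarization, $|F|$ on $\Z^k$ determines all products $F(x)\overline{F(y)}$ with $x,y\in\Z^k$. Hence $\Z^k$ is a uniqueness set. Further, $|S|-\kappa_Y$ is bounded by a multiple of $\sum_n|\psi_n|^2$, and so by a multiple of $\sum_n|\Phi_0(\cdot-z_n)|^2$ plus an integrable function. A cube of side $R$ contains $O(\log R)$ of the points $z_n$. The integral of $|S|-\kappa_Y$ over such a cube is therefore $O(\log R)$, uniformly in its position. Thus $D(Y)=|S|$.

Finally, let $Y$ have finite codimension. Choose $a\ne0$ such that $S''=S\cap(S+a)\cap(S-a)$ has positive measure, and put $b=2+e^{2\pi ia\cdot x}$. Since $PW_{S''}$ is infinite-dimensional, it contains some $H\ne0$ with $bH,\bar bH\in Y$. These two functions have the same modulus and are not equivalent.
\end{proof}

\end{document}
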